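\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mirr}{\operatorname{Mirr}}
\newcommand{\Id}{\mathrm{Id}}

\title[Harmonic mean complexity of stochastic mirror descent]{Stochastic Mirror Descent Methods With Optimal Harmonic Mean Complexity for Quasar Convex Problems With Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask whether the harmonic mean of the squared subgradient norms, which governs the running time of adaptive switching mirror descent, keeps this role under noise. We consider $M$-Lipschitz $\gamma$-quasar convex problems with convex constraints on a Euclidean domain of size $\Theta_0$. For subgradient noise $\xi$, we put $H=1/\E(M^2+\|\xi\|^2)^{-1}$. For every law of $\|\xi\|$, with no moment assumptions, the oracle complexity under spherically symmetric noise in high dimension is of exact order $H\Theta_0^2/(\gamma\eps)^2$. The method that divides each stochastic subgradient by its squared norm attains this bound without knowing $M$ or $H$. That method is valid for all spherically symmetric noise if and only if the dimension is at least four. A modified method attains the same bound for all centrally symmetric noise of effective dimension greater than two, and this threshold is sharp when function values are unavailable.
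\end{abstract}

\maketitle

\section{Introduction}\label{sect_intro}

A simple way to handle a non-smooth inequality constraint is to move along a subgradient of the objective when the constraint is almost satisfied (a productive step), and along a subgradient of the constraint otherwise (a non-productive step). This scheme goes back to \cite{Polyak1967}, and its mirror descent form to \cite{NY}. Adaptive step sizes and stopping rules for it were developed in \cite{Bayandina}, and stochastic versions in \cite{Bayandina,LanZhou}.

In \cite{Alkousa}, the scheme was analyzed for $\gamma$-quasar convex objectives, a non-convex class that comes from \cite{Hardt,Hinder}. Let $M_k$ be the norm of the subgradient used at step $k$. The first group of algorithms in \cite{Alkousa} runs for a time proportional to the \emph{arithmetic} mean of the numbers $M_k^2$. The second group takes steps $h_k=\gamma\eps/M_k^2$ until $\sum_k M_k^{-2}$ reaches a threshold, so its running time is proportional to their \emph{harmonic} mean (see also \cite{Bayandina,Levy} for convex problems). The convergence of a stochastic version of the second rule is left open in \cite{Alkousa}, where a constant step is used instead. The obstacle is that the step size and the direction depend on the same sample. A similar bias is known for stochastic Polyak steps \cite{Orvieto}.

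Under heavy-tailed noise, the two means are very different: the arithmetic mean can be infinite, while the harmonic mean is always finite. If only a moment of order $p\in(1,2]$ is bounded, the complexity of convex optimization is of order $\eps^{-p/(p-1)}$ \cite{NY,Vural}. Symmetry of the noise has been exploited since \cite{PolyakTsypkin}. In \cite{Puchkin,Kornilov}, medians are used to restore the order $\eps^{-2}$ for symmetric densities with polynomial decay, with constants that depend on the tail bound and the dimension. Smooth non-convex problems with symmetric noise are treated in \cite{Armacki,Vukovic}. A related line of work assumes only that the noise is small with some probability $q$. In regression with scalar noise, the optimal price is then a factor $q^{-2}$ \cite{dOrsi}, and optimization without symmetry is studied in a list-decoding model in \cite{Diakonikolas}. To our knowledge, no previous result identifies the complexity of non-smooth optimization for an arbitrary prescribed law of the noise magnitude.

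In this paper, we ask: \emph{is the harmonic mean in the stopping rule the true complexity of the stochastic problem?} Let $M$ be the Lipschitz constant, $\Theta_0$ the size of the domain, $\xi$ the noise, and
\[
    H=\Bigl(\E\frac{1}{M^2+\|\xi\|^2}\Bigr)^{-1}.
\]
We obtain the following answer in the Euclidean setting.
\begin{enumerate}
\item For spherically symmetric noise in dimension $n\ge4$, the stochastic version of the second rule finds an $\eps$-solution with probability $1-\delta$ after $O\bigl(H\Theta_0^2\gamma^{-2}\eps^{-2}\log(1/\delta)\bigr)$ oracle calls on average. It needs no information about $M$ or the law of $\|\xi\|$ (Theorem \ref{theo_spherical}).
\item For $n\le3$, this rule fails for every choice of its constants, even for convex problems with bounded spherically symmetric noise. With only central symmetry, it fails in every dimension (Theorem \ref{theo_failure}). In particular, it is not valid under the stochastic assumptions of \cite{Alkousa}.
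\item A modified method attains the bound in (1) for all centrally symmetric noise of effective dimension $r>2$ (Theorem \ref{theo_symmetric}). Thus, if the noise is small only with probability $q$, the price is $q^{-1}$ instead of $q^{-2}$.
\item For \emph{every} law of $\|\xi\|$, in high dimension, every randomized method needs $\Omega(H\Theta_0^2\gamma^{-2}\eps^{-2})$ calls, even with exact function values (Theorem \ref{theo_lower}). For $r=2$, no method based only on stochastic subgradients attains the harmonic mean bound (Theorem \ref{theo_two}).
\end{enumerate}

Several of our tools are borrowed. The integration by parts in Lemma \ref{lemma_inversion} is a standard device of shrinkage estimation, where the thresholds $n\ge3$ \cite{JamesStein} and $n\ge4$ \cite{Brandwein} also occur. The bias removal in Sect.~\ref{sect_symmetric} is the multilevel randomization of \cite{BlanchetGlynn} (see also \cite{Asi}), applied to the classical Cauchy M-estimator. The main lower bound starts from a randomly rotated maximum of linear functions, as in \cite{NY,Woodworth}.

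Four main sections follow. Sect.~\ref{sect_basics} fixes the problem and the noise classes. Sect.~\ref{sect_spherical} analyzes the adaptive algorithm and gives the counterexamples. Sect.~\ref{sect_symmetric} treats the modification for symmetric noise, and Sect.~\ref{sect_lower} contains the lower bounds.

\section{Fundamentals}\label{sect_basics}

We work in $\R^n$ with the Euclidean norm; for matrices, $\|\cdot\|$ is the operator norm. Let $Q$ be a compact convex set and $\Pi_Q$ the projection onto it. The Bregman divergence and the mirror step are
\[
    V(y,x)=\tfrac12\|y-x\|^2,\qquad \Mirr_x(p)=\Pi_Q(x-p).
\]
A number $\Theta_0$ with $V\le\Theta_0^2$ on $Q\times Q$ is given. For a function $f$ that is Lipschitz near $Q$, the symbol $\nabla f$ stands for a fixed Borel selection of its Clarke subdifferential.

\begin{definition}[Quasar convexity \cite{Hardt,Hinder}]
Let $\gamma\in(0,1]$. We call $f$ $\gamma$-quasar convex on $Q$ with center $x_*\in Q$ if
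\begin{equation}\label{def_quasar}
    \langle\nabla f(x),x-x_*\rangle\ge\gamma\bigl(f(x)-f(x_*)\bigr)\quad\forall x\in Q.
\end{equation}
\end{definition}

\textbf{Problem setting.} We study
\begin{equation}\label{problem}
    \min\{f(x):\ x\in Q,\ g(x)\le0\},
\end{equation}
where $g$ is convex and $f$ satisfies \eqref{def_quasar} with a solution $x_*$ of \eqref{problem} as its center. We do not require $x_*$ to minimize $f$ on all of $Q$, so the constraint may be active. We assume that $\|\nabla f\|\le M$ and $\|\nabla g\|\le M$ on $Q$, and that $0<\eps\le M\Theta_0$. An \emph{$\eps$-solution} is a point $x\in Q$ with $f(x)\le f(x_*)+\eps$ and $g(x)\le\eps$.

One oracle call at $x\in Q$ gives the values $f(x)$, $g(x)$ and, at our choice, one of the vectors $\nabla f(x)+\xi$ or $\nabla g(x)+\xi$. The law of $\xi$ may depend on $x$ and on this choice; given these, $\xi$ is independent of the past. As in \cite{Alkousa}, our algorithms use $g(x)$ only for switching and $f(x)$ only for selecting the output. The only assumption on the size of the noise is that all these laws satisfy
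\begin{equation}\label{def_H}
    \E\frac{1}{M^2+\|\xi\|^2}\ge\frac1H .
\end{equation}
The number $H$ is not known to the algorithms. If $\E\|\xi\|^2\le\sigma^2$, one can take $H=M^2+\sigma^2$. If $\PP(\|\xi\|\le\sigma)\ge q$, one can take $H=(M^2+\sigma^2)/q$.

\begin{definition}[Noise classes]\label{def_noise}
The noise $\xi$ is \emph{spherical} if its law is invariant under all orthogonal maps, and \emph{symmetric} if $\xi$ and $-\xi$ have the same law. Put $u=\xi/\|\xi\|$, with $u=0$ when $\xi=0$. Symmetric noise has \emph{effective dimension at least $r$} if
\begin{equation}\label{eff_dim}
    \E\bigl[uu^\top\mathbf 1\{\|\xi\|\le t\}\bigr]\preceq\frac1r\,\PP(\|\xi\|\le t)\,\Id\quad\forall t\ge0.
\end{equation}
\end{definition}

\begin{remark}\label{rem_examples}
If the law of $\xi$ is invariant under permutations and sign changes of the coordinates, the left side of \eqref{eff_dim} is a multiple of $\Id$, so $r=n$ is admissible. This covers spherical noise and noise with i.i.d.\ symmetric coordinates.

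For $\xi\sim N(0,\Sigma)$, one can take $r=\operatorname{tr}\Sigma/\|\Sigma\|$. To see this, we may assume that $\Sigma$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_n>0$. Write $\xi_j=\sqrt{\lambda_j}z_j$ and $\chi(s)=\mathbf 1\{s\le t^2\}/s$. The left side of \eqref{eff_dim} is diagonal, with entries $\lambda_jb_j$, where $b_j=\E[z_j^2\chi(\|\xi\|^2)]$, and its trace is $\PP(\|\xi\|\le t)$. On the set $z_1^2>z_j^2$, exchanging $z_1$ and $z_j$ does not increase $\|\xi\|$. Since $\chi$ is non-increasing, this gives $b_1\le b_j$. On the set $\xi_1^2>\xi_j^2$, exchanging $\xi_1$ and $\xi_j$ does not increase the density of $\xi$, which gives $\lambda_jb_j\le\lambda_1b_1$. Hence $\lambda_jb_j\le\lambda_1\PP(\|\xi\|\le t)/\operatorname{tr}\Sigma$.

Condition \eqref{eff_dim} is preserved under mixtures. So it also covers multivariate Student and Cauchy noise with scatter matrix $\Sigma$, with the same $r$.
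\end{remark}

Let $\mu(x)=\nabla f(x)$ if $g(x)\le\eps$, and $\mu(x)=\nabla g(x)$ otherwise. Both upper bounds rest on the following elementary facts.

\begin{lemma}\label{lemma_basic}
For $x\in Q$, $p\in\R^n$ and $z=\Mirr_x(p)$,
\begin{equation}\label{one_step}
    V(x_*,z)\le V(x_*,x)-\langle p,x-x_*\rangle+\tfrac12\|p\|^2.
\end{equation}
If $x$ is not an $\eps$-solution, then
\begin{equation}\label{margin}
    \langle\mu(x),x-x_*\rangle>\gamma\eps.
\end{equation}
If $\xi$ is symmetric and satisfies \eqref{def_H}, and $\|\mu\|\le M$, then
\begin{equation}\label{jensen}
    \E\frac{1}{M^2+\|\mu+\xi\|^2}\ge\frac1{2H}.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{one_step} holds because $\Pi_Q$ is non-expansive. If $g(x)>\eps$, convexity gives $\langle\nabla g(x),x-x_*\rangle\ge g(x)-g(x_*)>\eps$. If $g(x)\le\eps$ and $x$ is not an $\eps$-solution, then $f(x)-f(x_*)>\eps$, and \eqref{margin} follows from \eqref{def_quasar}. Finally, average over $\xi$ and $-\xi$ and use the convexity of $s\mapsto1/s$. This bounds the left side of \eqref{jensen} from below by $\E(2M^2+\|\xi\|^2)^{-1}\ge1/(2H)$.
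\end{proof}

With several constraints, \eqref{margin} remains true if a non-productive step uses any $g_i$ with $g_i(x)>\eps$. Therefore, our upper bounds also hold for the many-constraint variants considered in \cite{Alkousa}.

\section{Mirror Descent for Quasar Convex Problems With Spherical Noise}\label{sect_spherical}

\subsection{Adaptive Stochastic Mirror Descent Algorithm in Dimension at Least Four.}

Algorithm \ref{alg_adaptive} applies the step size and stopping rule of \cite[Algorithm 4.1]{Alkousa} to stochastic subgradients. We leave the constants $\kappa$ and $A$ free, and we let the stopping rule fire $L$ times in order to control the confidence level. If $M_k=0$, we put $x_{k+1}=x_k$ and $M_k^{-2}=\infty$.

\begin{algorithm}[ht]
\caption{Adaptive Stochastic Mirror Descent With the Harmonic Stopping Rule.}
\label{alg_adaptive}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $\gamma$, $x_0\in Q$, constants $\kappa,A>0$, number of rounds $L$.
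\STATE $I=\emptyset$, $k=0$.
\FOR{each of $L$ rounds}
\STATE $S=0$.
\REPEAT
\IF{$g(x_k)\le\eps$}
\STATE $G_k=\nabla f(x_k)+\xi_k$, \ $I=I\cup\{k\}$. \quad (productive step)
\ELSE
\STATE $G_k=\nabla g(x_k)+\xi_k$. \quad (non-productive step)
\ENDIF
\STATE $M_k=\|G_k\|$, \ $h_k=\kappa\gamma\eps/M_k^2$, \ $x_{k+1}=\Mirr_{x_k}(h_kG_k)$.
\STATE $S=S+M_k^{-2}$, \ $k=k+1$.
\UNTIL{$S\ge A$.}
\ENDFOR
\STATE \textbf{Output:} a point $\hat x$ minimizing $f$ over $\{x_i:i\in I\}$ ($\hat x=x_0$ if $I=\emptyset$).
\end{algorithmic}
\end{algorithm}

The analysis depends on how much the random step size distorts the mean direction.

\begin{lemma}\label{lemma_inversion}
Let $n\ge4$ and $c_n=\frac{n-3}{n-1}$. Let $\xi$ be spherical, $\mu\ne0$ and $G=\mu+\xi$. Then $\E\|G\|^{-2}<\infty$, and for some $\lambda\in[c_n,1]$,
\[
    \E\frac{G}{\|G\|^2}=\lambda\,\E\Bigl[\frac1{\|G\|^2}\Bigr]\,\mu .
\]
\end{lemma}

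\begin{proof}
Put $a=\|\mu\|$ and condition on $\rho=\|\xi\|$. The case $\rho=0$ is trivial. For $\rho>0$, the variable $t=\langle\xi,\mu\rangle/(a\rho)$ has density proportional to $(1-t^2)^{(n-3)/2}$ on $(-1,1)$. Write $\|G\|^{-2}=\varphi(t)$. Then
\[
    1/\varphi(t)=(a+\rho t)^2+\rho^2(1-t^2)=(\rho+at)^2+a^2(1-t^2),
\]
and so
\begin{equation}\label{phi_bound}
    (1-t^2)\varphi(t)\le\min\{a^{-2},\rho^{-2}\}.
\end{equation}
Thus $\E\varphi\le a^{-2}\E(1-t^2)^{-1}$. This bound is finite for $n\ge4$ and does not depend on $\rho$.

We integrate by parts. The boundary terms vanish by \eqref{phi_bound}, so
\[
    \E[t\varphi]=\frac{\E[(1-t^2)\varphi']}{n-1}=-\frac{2a\rho}{n-1}\,\E[(1-t^2)\varphi^2].
\]
By symmetry, $\E[G/\|G\|^2]$ is parallel to $\mu$. Its component along $\mu/a$ is
\[
    \E[(a+\rho t)\varphi]=a\,\E\Bigl[\varphi\Bigl(1-\frac{2\rho^2(1-t^2)\varphi}{n-1}\Bigr)\Bigr].
\]
By \eqref{phi_bound}, this lies between $c_na\,\E\varphi$ and $a\,\E\varphi$. It remains to average over $\rho$.
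\end{proof}

This leads to the following guarantee for Algorithm \ref{alg_adaptive}.

\begin{theorem}\label{theo_spherical}
Let $n\ge4$, and let the noise be spherical and satisfy \eqref{def_H}. Let $0<\kappa<2c_n$ and
\[
    B=\frac{2\Theta_0^2}{\kappa(2c_n-\kappa)\gamma^2\eps^2}.
\]
Then Algorithm \ref{alg_adaptive} makes at most $2LH(A+M^{-2})$ oracle calls in expectation, and $\hat x$ is an $\eps$-solution with probability at least $1-(B/A)^L$.

In particular, for $\kappa=c_n$, $A=2B$ and $L=\lceil\log_2(1/\delta)\rceil$, it succeeds with probability at least $1-\delta$, and the expected number of calls is at most
\begin{equation}\label{main_bound}
    \frac{74\,H\Theta_0^2}{\gamma^2\eps^2}\Bigl\lceil\log_2\frac1\delta\Bigr\rceil .
\end{equation}
\end{theorem}

\begin{proof}
The recursion for $x_k$ does not involve $S$, so we may continue it indefinitely. Let $\E_k$ be the expectation given the history before $\xi_k$ is drawn, and let $V_k=V(x_*,x_k)$. Let $K$ be the number of steps in the first round.

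Put $Y_k=(M^2+M_k^2)^{-1}\le\min\{M_k^{-2},M^{-2}\}$. Before the last step of the round we have $S<A$, so $\sum_{k<K}Y_k\le A+M^{-2}$. The event $\{k<K\}$ is determined before $\xi_k$ is drawn, and $\E_kY_k\ge1/(2H)$ by \eqref{jensen}. Hence
\begin{equation}\label{round_length}
    \E K\le2H(A+M^{-2}).
\end{equation}

Let $\tau\le\infty$ be the first index for which $x_\tau$ is an $\eps$-solution, and put $\eta=\kappa\gamma\eps$. On $\{k<\tau\}$, inequality \eqref{margin} holds at $x_k$. In particular, $\mu(x_k)\ne0$, and so $G_k\neq0$ almost surely. On this event, \eqref{one_step} and Lemma \ref{lemma_inversion} give
\begin{align*}
    \E_kV_{k+1}&\le V_k-\eta\Bigl\langle\E_k\frac{G_k}{M_k^2},x_k-x_*\Bigr\rangle+\frac{\eta^2}2\,\E_kM_k^{-2}\\
    &\le V_k-\Bigl(\eta c_n\gamma\eps-\frac{\eta^2}2\Bigr)\E_kM_k^{-2}
    =V_k-\frac{\Theta_0^2}{B}\,\E_kM_k^{-2}.
\end{align*}
We multiply by $\mathbf 1\{k<\tau\}$, take expectations and sum over $k$. Since $0\le V_k\le\Theta_0^2$,
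\[
    \E\sum_{k<\tau}M_k^{-2}\le B .
\]
If none of $x_0,\dots,x_{K-1}$ is an $\eps$-solution, then $\tau\ge K$, and this sum is at least $A$. By Markov's inequality, this has probability at most $B/A$.

Each later round starts at a stopping time from a point of $Q$. So this bound and \eqref{round_length} hold for it conditionally on the previous rounds. Thus the expected number of calls is as stated, and with probability at least $1-(B/A)^L$ some step is taken from an $\eps$-solution. Such a step is productive, and then $\hat x$ is an $\eps$-solution too. Finally, \eqref{main_bound} follows from $c_n\ge1/3$ and $M^{-2}\le\Theta_0^2/(\gamma\eps)^2$.
\end{proof}

\begin{remark}
The constants of \cite[Algorithm 4.1]{Alkousa} are $\kappa=L=1$ and $A=2\Theta_0^2(1+1/\gamma)^2/(\gamma\eps)^2$. For $n\ge6$, Theorem \ref{theo_spherical} bounds the corresponding failure probability by $\frac{n-1}{n-5}\cdot\frac{\gamma^2}{(1+\gamma)^2}$, which is at most $1/2$ for $n\ge9$. That threshold leads to a complexity of order $\gamma^{-4}$, whereas \eqref{main_bound} is of order $\gamma^{-2}$.
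\end{remark}

\subsection{Failure of the Adaptive Algorithm in Low Dimension and for Non-Spherical Noise.}

We now show that both hypotheses on the geometry of the noise are needed. In dimensions two and three, the reason is that a planar walk without drift rarely hits a small disc. Let $D$ be the closed unit disc in $\mathbb C=\R^2$.

\begin{lemma}\label{lemma_planar}
Let $y_0=1$ and $y_{k+1}=\Pi_D(y_k+F_k(u_k))$ for $k<K$, where $u_k$ is uniform on the unit circle and independent of the past. Suppose that $F_k$ is determined by the past and holomorphic near $D$, with $F_k(0)=0$ and $|F_k|\le b_k$ on $D$. Let $K$ and $b_k$ be deterministic. Then, for $0<d<1/2$,
\[
    \PP\Bigl(\min_{k\le K}|y_k|\le d\Bigr)\le\frac{\sum_{k<K}b_k^2}{2\ln(1/d)-1}.
\]
\end{lemma}

\begin{proof}
The function $U(y)=|y|^2-1-2\ln|y|$ is non-negative and vanishes on the unit circle, so $U(\Pi_Dy)\le U(y)$. The mean value property gives $\E_kF_k(u_k)=0$. Subharmonicity of $\ln|y_k+F_k|$ gives $\E_k\ln|y_k+F_k(u_k)|\ge\ln|y_k|$. Hence $\E_kU(y_{k+1})\le U(y_k)+b_k^2$. Stop the process when it first enters $\{|y|\le d\}$, where $U\ge2\ln(1/d)-1$, and apply Markov's inequality.
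\end{proof}

\begin{theorem}\label{theo_failure}
Fix any $\kappa,C,\beta>0$ and $L\ge1$, and run Algorithm \ref{alg_adaptive} with $\gamma=1$ and $A=C/\eps^2$. Consider either of the following noise classes:
\begin{enumerate}
\item[(a)] symmetric noise of effective dimension $n$, for any $n\ge1$;
\item[(b)] spherical noise, for $n\in\{1,2,3\}$.
\end{enumerate}
There are $Q\subset\R^n$ and $x_0\in Q$ with the following property. For every sufficiently small $\eps$, there are a convex $2$-Lipschitz $f$ and a noise in the class with $\|\xi\|\le2$ such that, for $g\equiv-1$, the output is an $\eps$-solution with probability at most $\beta$.
\end{theorem}

\begin{proof}
Put $\eta=\kappa\eps$. In all the examples $M_k\le3$, so the total number $K$ of steps is at most $\bar K=L\lceil9A\rceil=O(\eps^{-2})$.

\emph{Case (a), and case (b) with $n=1$.} Let $Q=[0,1]^n$, $x_0=(1,\dots,1)$ and $f(x)=\langle e_1,x\rangle$, where $e_1,\dots,e_n$ is the standard basis. Let $\xi$ be uniform on the $2n$ points $\pm(1+\frac1{2n})e_j$. This noise has effective dimension $n$, and it is spherical for $n=1$.

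Before projection, the first coordinate changes by $\eta z_k$, where the $z_k$ are i.i.d.\ and bounded. We have $z_k=2n$ with probability $1/(2n)$, and $z_k\ge-1/2$ otherwise. Thus $\E z_k>0$, and $\E e^{-cz_k}\le1$ for some $c=c(n)>0$. If the first coordinate reaches $[0,1/2]$, then the sum of the $z_k$ since its last visit to $1$ is at most $-1/(2\eta)$. A union bound over time intervals bounds the probability of this by $\bar K^2e^{-c/(2\eta)}$, which tends to $0$.

\emph{Case (b) with $n=2$.} Let $Q=D$, $x_0=1$, $f(x)=|x|$ and $\xi=2u$, with $u$ uniform on the unit circle. Take $\nabla f(0)=1$, so that $\mu=\nabla f(x_k)$ always has modulus $1$. Before projection, the step is
\[
    -\eta\frac{G_k}{|G_k|^2}=-\frac{\eta}{\bar\mu+2\bar u_k}=-\frac{\eta u_k}{2+\bar\mu u_k}.
\]
Lemma \ref{lemma_planar} applies with $b_k=\eta$ and $d=\eps$. Since $\eta^2\bar K=O(1)$, the success probability is $O(1/\ln(1/\eps))$.

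\emph{Case (b) with $n=3$.} Let $Q=[-1,1]\times D$ and $x_0=(1,1)$. Fix a small $d>0$, and for $\eps\le d$ put
\[
    \lambda=\eps/d,\qquad a=\sqrt{1+\lambda^2},\qquad f(s,y)=|s|+\lambda|y|.
\]
Every $\eps$-solution has $|y|\le d$. We choose subgradients of the form $\mu=(\varsigma,\lambda\hat y)$, with $\varsigma=\pm1$ and $|\hat y|=1$. Let $\xi$ be uniform on the sphere of radius $a=\|\mu\|$.

Since $\|G_k-\mu\|=\|\mu\|$, we have $\|G_k\|^2=2\langle G_k,\mu\rangle$. In spherical coordinates about $\mu$, this gives
\[
    \frac{G_k}{M_k^2}=\frac{\mu}{2a^2}+\zeta_k\Bigl(\cos\vartheta_k\,\frac{(-\varsigma\lambda,\hat y)}{a}+\sin\vartheta_k\,(0,i\hat y)\Bigr),
    \quad \zeta_k=\Bigl(\frac1{M_k^2}-\frac1{4a^2}\Bigr)^{1/2}.
\]
Here the $M_k^2$ are uniform on $[0,4a^2]$, the $\vartheta_k$ are uniform on $[0,2\pi)$, and all these variables are independent. Note that $1-1/a\le\lambda^2/2$ and $\zeta_k\le M_k^{-1}\le3M_k^{-2}$. So the $y$-component of $G_k/M_k^2$ differs from $\zeta_k\hat y_ke^{i\vartheta_k}$ by at most $\lambda+2\lambda^2M_k^{-2}$.

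Define $y'_0=1$ and $y'_{k+1}=\Pi_D(y'_k-\eta\zeta_k\hat y_ke^{i\vartheta_k})$, and put $W=\sum_{k<K}M_k^{-2}$. Since $\Pi_D$ is non-expansive,
\begin{equation}\label{coupling}
    \max_{k\le K}|y_k-y'_k|\le\eta\lambda K+2\eta\lambda^2W.
\end{equation}
The i.i.d.\ variables $4a^2M_k^{-2}$ have infinite mean, and their law does not depend on $\eps$. By the law of large numbers, applied to each round, $K/A\to0$ in probability as $\eps\to0$. Also, $\PP(M_k^{-2}>A)\le1/(4A)$. Hence, with probability tending to $1$, none of the first $K$ terms $M_k^{-2}$ exceeds $A$, and then $W\le2LA$. It follows that, with probability tending to $1$, both $W\le2LA$ and the right side of \eqref{coupling} is at most $d$.

This event and $K$ depend only on the sequence $(M_k)$. Condition on a sequence in this event. Success then requires $\min_{k\le K}|y'_k|\le2d$. By Lemma \ref{lemma_planar} with $b_k=\eta\zeta_k$, this has probability at most $2\kappa^2LC/(2\ln\frac1{2d}-1)$. It remains to choose $d$ so that this number is less than $\beta$.
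\end{proof}

\section{Mirror Descent for Quasar Convex Problems With Symmetric Noise}\label{sect_symmetric}

Theorem \ref{theo_failure} rules out one step size rule, but the bound \eqref{main_bound} remains attainable. In this section, the noise is symmetric with effective dimension at least $r>2$, and $M$ and $r$ are known. This includes spherical noise in $\R^3$.

\subsection{Unbiased Estimation of a Subgradient at Harmonic Mean Cost.}

Fix a query point. Let $G_j=\mu+\xi_j$ be independent answers at this point, where $\|\mu\|\le M$. Put
\[
    b=\frac{r-2}{4r},\qquad \Lambda=\frac{28M}{b},\qquad w(z)=\frac{\Lambda^2}{\Lambda^2+\|z\|^2},\qquad \psi(z)=w(z)z .
\]
We now use the harmonic stopping rule to form batches. A \emph{block} is a sequence $G_1,\dots,G_T$, where $T$ is the first index with $\sum_{j\le T}w(G_j)\ge1$. It defines the vector field
\[
    \Psi(m)=\frac13\sum_{j\le T}\psi(G_j-m).
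\]
Given $N$ independent blocks, let $\Psi_N$ be the average of their fields. Let $m_N$ be the result of $\lceil(2/b)\ln N\rceil$ iterations of
\begin{equation}\label{fixed_point}
    m\mapsto\Pi_{\{\|m\|\le2M\}}\bigl(m+\Psi_N(m)\bigr),
\end{equation}
started at $0$. These iterations use no further oracle calls. Note that $m_1=0$.

\begin{algorithm}[ht]
\caption{Unbiased Estimator of a Subgradient.}
\label{alg_estimator}
\begin{algorithmic}[1]
\REQUIRE $M$, $r$, independent samples of $\mu+\xi$.
\STATE Draw $\ell\in\{1,2,\dots\}$ with probability $p_\ell=2\cdot3^{-\ell}$, and collect $N=2^\ell$ blocks.
\STATE Compute $m_N$ from all blocks, and $m'_{N/2}$, $m''_{N/2}$ from the two halves.
\STATE $\Delta_\ell=m_N-\frac12(m'_{N/2}+m''_{N/2})$.
\STATE \textbf{Output:} $\hat\mu=\Delta_\ell/p_\ell$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theo_estimator}
For each $r>2$, there is $C_r\ge1$ with the following property. If $\|\mu\|\le M$ and the symmetric noise satisfies \eqref{def_H} and \eqref{eff_dim}, then Algorithm \ref{alg_estimator} uses at most $16H/M^2$ samples in expectation, and
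\[
    \E\hat\mu=\mu,\qquad \E\|\hat\mu\|^2\le C_rM^2 .
\]
The constant $C_r$ is bounded by a polynomial in $r/(r-2)$. It does not depend on $n$ or on the law of the noise.
\end{theorem}

\begin{proof}
Below, $C$ denotes quantities that are bounded by a fixed polynomial in $1/b$.

\emph{Step 1: the number of samples.} We have $1\le\sum_{j\le T}w(G_j)\le2$. Since $\Lambda\ge M$, inequality \eqref{jensen} gives $\E w(G_j)\ge M^2/(2H)$. Wald's identity, applied to $\min\{T,k\}$ with $k\to\infty$, yields $\E T\le4H/M^2$. The expected number of blocks is $\sum_\ell2^\ell p_\ell=4$.

\emph{Step 2: properties of one block.} We use the relations $w\|z\|\le\Lambda/2$ and $w\|z\|^2\le\Lambda^2$. Differentiation gives
\[
    \nabla w=-\frac{2w^2z}{\Lambda^2},\qquad D\psi=w\,\Id-\frac{2w^2zz^\top}{\Lambda^2}.
\]
Hence $\|\nabla w\|\le w/\Lambda$ and $\|D\psi\|\le w$. The derivative of $D\psi$ along a unit vector $v$ is
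\[
    \langle\nabla w,v\rangle\Id-\frac{4w\langle\nabla w,v\rangle zz^\top}{\Lambda^2}-\frac{2w^2(vz^\top+zv^\top)}{\Lambda^2},
\]
and its norm is at most $7w/\Lambda$. Since $\ln w$ is $(1/\Lambda)$-Lipschitz and $\Lambda\ge112M$,
\begin{equation}\label{weights}
    0.9\le\sum_{j\le T}w(G_j-m)\le3\qquad\text{for }\|m\|\le2M .
\end{equation}
Let $J(m)=-D\Psi(m)$, which is a symmetric matrix. On the ball $\|m\|\le2M$, we obtain
\begin{equation}\label{J_lip}
    \|J(m)\|\le1,\qquad\|J(m)-J(m')\|\le\frac7\Lambda\|m-m'\|=\frac b{4M}\|m-m'\|.
\end{equation}

The superlevel sets of $w$ are balls centered at $0$. Integrating \eqref{eff_dim} over the levels gives $\E[w(\xi)uu^\top]\preceq r^{-1}\E w(\xi)\,\Id$. Therefore,
\[
    \E D\psi(\xi)\succeq\E\bigl[w(\xi)(\Id-2uu^\top)\bigr]\succeq\Bigl(1-\frac2r\Bigr)\E w(\xi)\,\Id .
\]
This is where $r>2$ is needed. By Wald's identity, $\bar J:=\E J(\mu)=\frac13\E T\,\E D\psi(\xi)$. By the same identity and \eqref{weights}, $\E T\,\E w(\xi)\ge0.9$. Also, $\E\psi(\xi)=0$ by symmetry. Hence
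\begin{equation}\label{J_bar}
    b\,\Id\preceq\bar J\preceq\Id,\qquad \E\Psi(\mu)=0 .
\end{equation}

\emph{Step 3: fourth moments.} Put $Y=\|\Psi_N(\mu)\|$ and $Z=\|J_N(\mu)-\bar J\|$, where $J_N=-D\Psi_N$. For i.i.d.\ centered vectors $X_i$ in a Hilbert space, expanding the fourth power gives
\begin{equation}\label{fourth}
    \E\Bigl\|\frac1N\sum_{i=1}^NX_i\Bigr\|^4\le\frac{3\,\E\|X_1\|^4}{N^2}.
\end{equation}
We also use Burkholder's inequality \cite{Burkholder}: martingale differences $d_j$ in a Hilbert space satisfy $\E\|\sum d_j\|^4\le3^4\,\E(\sum\|d_j\|^2)^2$. For $d_j=\psi(\xi_j)\mathbf 1\{j\le T\}$, inequality \eqref{weights} gives
\[
    \sum_j\|d_j\|^2\le\Lambda^2\sum_{j\le T}w(\xi_j)\le3\Lambda^2 .
\]
Thus $\E\|\Psi(\mu)\|^4\le9\Lambda^4$. Next, the formula for $D\psi$ and \eqref{weights} show that $J(\mu)=\omega\,\Id-\Gamma$, where $0\le\omega\le1$ and the Frobenius norm of $\Gamma$ is at most $2$. Applying \eqref{fourth} to $\Psi(\mu)$ and to the centered versions of $\omega$ and $\Gamma$, we get
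\begin{equation}\label{YZ}
    \E Y^4\le CM^4/N^2,\qquad \E Z^4\le C/N^2 .
\end{equation}

\emph{Step 4: linearization.} Let $R_N=m_N-\mu-\bar J^{-1}\Psi_N(\mu)$. We claim that
\begin{equation}\label{remainder}
    \|R_N\|\le C\bigl(MZ^2+Y^2/M+M/N\bigr).
\end{equation}
Suppose first that $Z\le b/4$ and $Y\le bM/2$. The ball $\mathcal B=\{\|m-\mu\|\le M\}$ contains $0$ and lies in $\{\|m\|\le2M\}$. On $\mathcal B$, we have $\|\Id-J_N(m)\|\le1-b/2$ by \eqref{J_lip} and \eqref{J_bar}. So $m\mapsto m+\Psi_N(m)$ is a $(1-b/2)$-contraction on $\mathcal B$. It moves $\mu$ by $Y\le bM/2$, so it maps $\mathcal B$ into itself, and the projection in \eqref{fixed_point} is inactive. Its fixed point $\tilde m$ satisfies
\[
    \|\tilde m-\mu\|\le2Y/b,\qquad\|m_N-\tilde m\|\le2M/N .
\]
Expanding $\Psi_N(\tilde m)=0$ around $\mu$ and using \eqref{J_lip}, we find
\[
    \|\Psi_N(\mu)-\bar J(\tilde m-\mu)\|\le Z\|\tilde m-\mu\|+\frac b{8M}\|\tilde m-\mu\|^2 .
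\]
Since $\|\bar J^{-1}\|\le1/b$ and $2YZ\le MZ^2+Y^2/M$, inequality \eqref{remainder} follows.

In the remaining case, $Z>b/4$ or $Y>bM/2$, and so $M\le C(MZ^2+Y^2/M)$. Then \eqref{remainder} follows from $\|R_N\|\le3M+Y/b$ and $Y\le M+Y^2/M$.

\emph{Step 5: removal of the bias.} By \eqref{YZ} and \eqref{remainder}, $\E\|R_N\|^2\le CM^2/N^2$. In particular, $\E m_N=\mu+\E R_N\to\mu$. The field $\Psi_N$ is the average of the fields of the two halves, so the linear terms cancel in $\Delta_\ell$:
\[
    \Delta_\ell=R_N-\tfrac12(R'_{N/2}+R''_{N/2}),\qquad\E\|\Delta_\ell\|^2\le CM^24^{-\ell}.
\]
Consequently,
\[
    \E\|\hat\mu\|^2=\sum_{\ell\ge1}\frac{\E\|\Delta_\ell\|^2}{p_\ell}\le CM^2\sum_{\ell\ge1}\Bigl(\frac34\Bigr)^\ell .
\]
Finally, since $m_1=0$, we have $\E\hat\mu=\sum_{\ell\ge1}(\E m_{2^\ell}-\E m_{2^{\ell-1}})=\mu$.
\end{proof}

\subsection{Modification of the Stochastic Mirror Descent Algorithm for Symmetric Noise.}

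We insert this estimator into the switching scheme with a constant step. The adaptation to the unknown $H$ now takes place through the lengths of the blocks.

\begin{algorithm}[ht]
\caption{Modified Stochastic Mirror Descent for Symmetric Noise.}
\label{alg_modified}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $\delta$, $\gamma$, $M$, $r$, $\Theta_0$, $x_0\in Q$.
\STATE $h=\gamma\eps/(C_rM^2)$, \ $K=\lceil4\Theta_0^2/(h\gamma\eps)\rceil$, \ $L=\lceil\log_2(1/\delta)\rceil$, \ $I=\emptyset$.
\FOR{$k=0,\dots,LK-1$}
\IF{$g(x_k)\le\eps$}
\STATE Get an estimate $\hat\mu_k$ of $\nabla f(x_k)$ from Algorithm \ref{alg_estimator}; \ $I=I\cup\{k\}$.
\ELSE
\STATE Get an estimate $\hat\mu_k$ of $\nabla g(x_k)$ from Algorithm \ref{alg_estimator}.
\ENDIF
\STATE $x_{k+1}=\Mirr_{x_k}(h\hat\mu_k)$.
\ENDFOR
\STATE \textbf{Output:} a point $\hat x$ minimizing $f$ over $\{x_i:i\in I\}$ ($\hat x=x_0$ if $I=\emptyset$).
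\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theo_symmetric}
Let the noise be symmetric, have effective dimension at least $r>2$, and satisfy \eqref{def_H}. Then Algorithm \ref{alg_modified} returns an $\eps$-solution with probability at least $1-\delta$, and its expected number of oracle calls is at most
\[
    \frac{80\,C_rH\Theta_0^2}{\gamma^2\eps^2}\Bigl\lceil\log_2\frac1\delta\Bigr\rceil .
\]
\end{theorem}

\begin{proof}
Define $\tau$ and $V_k$ as in the proof of Theorem \ref{theo_spherical}. On $\{k<\tau\}$, Lemma \ref{lemma_basic} and Theorem \ref{theo_estimator} give
\[
    \E_kV_{k+1}\le V_k-h\gamma\eps+\tfrac12h^2C_rM^2=V_k-\tfrac12h\gamma\eps .
\]
Hence $\E\tau\le2\Theta_0^2/(h\gamma\eps)\le K/2$, and $\PP(\tau\ge K)\le1/2$. This holds for every starting point. So each group of $K$ consecutive iterates contains an $\eps$-solution with conditional probability at least $1/2$, and the failure probability is at most $2^{-L}$. The expected number of calls is at most $16LKH/M^2$, and $K\le5C_rM^2\Theta_0^2/(\gamma\eps)^2$.
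\end{proof}

\begin{remark}
If $\PP(\|\xi\|\le\sigma)\ge q$ and $r\ge3$, the bound becomes
\[
    O\Bigl(\frac{(M^2+\sigma^2)\Theta_0^2}{q\,\gamma^2\eps^2}\log\frac1\delta\Bigr),
\]
with an absolute constant. Neither $q$ nor $\sigma$ has to be known, and the remaining samples may be arbitrarily large. In contrast, bounds stated through a moment or a tail decay condition tend to infinity as those samples grow.
\end{remark}

\begin{remark}\label{rem_no_values}
For convex $f$ without a functional constraint, function values are not needed at all. Take $\gamma=1$, and let $\bar x$ be the average of $x_0,\dots,x_{K-1}$. Summing \eqref{one_step} gives
\[
    \E f(\bar x)-f(x_*)\le\frac{\Theta_0^2}{hK}+\frac{hC_rM^2}{2}\le\eps,
\]
at an expected cost of at most $80C_rH\Theta_0^2/\eps^2$ stochastic subgradients.
\end{remark}

\section{Lower Bounds for Quasar Convex Problems With Symmetric Noise}\label{sect_lower}

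In this section, $Q$ is the ball of radius $R$ centered at $0$, so $\Theta_0^2=2R^2$, and $g\equiv-1$. A method may be randomized, and it may know all parameters and the law of the noise.

\subsection{Optimality of the Harmonic Mean for Every Law of the Noise Magnitude.}

\begin{theorem}\label{theo_lower}
Let $\nu$ be any probability measure on $[0,\infty)$, and let $H^{-1}=\int(M^2+\rho^2)^{-1}\,d\nu(\rho)$. Let $\gamma\in(0,1]$ and $0<\eps\le MR/8$. Then the following holds for all sufficiently large $n$, when the noise is spherical with $\|\xi\|\sim\nu$. If a method returns an $\eps$-solution with probability at least $3/4$ for every $M$-Lipschitz $\gamma$-quasar convex $f$, then for some such $f$ its expected number of oracle calls is at least
\[
    \frac{HR^2}{5120\,\gamma^2\eps^2}.
\]
For $\gamma=1$, convex functions suffice.
\end{theorem}

\begin{proof}
\emph{Step 1: the hard functions.} Put
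\[
    N=\Bigl\lceil\Bigl(\frac{MR}{8\gamma\eps}\Bigr)^2\Bigr\rceil,\qquad T=\Bigl\lfloor\frac{HR^2}{2560\,\gamma^2\eps^2}\Bigr\rfloor .
\]
Then $\gamma^{-2}\le N<(MR/(4\gamma\eps))^2$. Let $v_1,\dots,v_N$ be a uniformly random orthonormal system. Put $\theta=N^{-1/2}\sum_iv_i$ and $x_*=R\theta$, and define
\[
    p(x)=\max_i\langle v_i,x_*-x\rangle,\qquad s(x)=\langle\theta,x_*-x\rangle,
\]
\[
    f(x)=\frac M2\,p(x)+\frac{M(1-\gamma)}{2\gamma\sqrt N}\min\Bigl\{s(x),\frac R2\Bigr\}.
\]
This function is $M$-Lipschitz, and it is convex for $\gamma=1$. On $Q$ we have $p\ge s/\sqrt N\ge0$, and hence $0=f(x_*)\le f\le Mp/(2\gamma)$. Every Clarke subgradient of $f$ has the form $-\frac M2v-c\theta$, where $v$ is a convex combination of maximizing vectors $v_i$ and $c\ge0$. Therefore,
\[
    \langle\nabla f(x),x-x_*\rangle\ge\frac M2p(x)\ge\gamma f(x)\quad\forall x\in Q,
\]
so $f$ is $\gamma$-quasar convex.

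On the set $\Omega=\{x:\langle\theta,x\rangle<R/2\}$, the second term of $f$ is a constant $c_0$, and $f\ge MR/(4\gamma\sqrt N)>\eps$. On $\Omega$, we select $\nabla f(x)=-\frac M2v_{i(x)}$, where $i(x)$ is the least maximizing index.

We interrupt the method if it asks for more than $T$ calls, and we pad shorter runs with dummy calls. Denote the queries by $x_1,\dots,x_T$ and the output by $x_{T+1}$. We run the method against the simplified oracle that always returns the value $\frac M2p(x_t)+c_0$ and the vector
\[
    y_t=-\tfrac M2v_{i_t}+\rho_tu_t,\qquad i_t=i(x_t).
\]
Here the radii $\rho_t\sim\nu$ and the uniform unit vectors $u_t$ are all independent. The two oracles agree on $\Omega$. Our aim is to prove that, for the simplified one,
\begin{equation}\label{aim}
    \PP(x_1,\dots,x_{T+1}\in\Omega)\ge3/4 .
\end{equation}

\emph{Step 2: new directions are almost orthogonal to the hidden vectors.} Condition on the radii and on the internal randomness of the method. Call $v_1,\dots,v_N,u_1,\dots,u_T$ the hidden vectors, and let $E_t=\operatorname{span}\{x_j,y_j:j<t\}$. We claim that, given the first $t-1$ answers, the joint law of the hidden vectors is invariant under the orthogonal maps that fix $E_t$ pointwise.

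This is clear for $t=1$. Suppose that it holds for $t$, and consider the subgroup that also fixes $x_t$. Under this subgroup, $p(x_t)$ and $i_t$ are invariant, and $y_t$ is equivariant. For a law invariant under a compact group, the conditional laws given an equivariant statistic can be chosen equivariant, by averaging any version over the Haar measure. Hence the conditional law given the new answer is invariant under the stabilizer of $y_t$. This proves the claim.

Let $e_t$ be the normalized component of $x_t$ orthogonal to $E_t$, with $e_t=0$ if $x_t\in E_t$. The non-zero $e_t$ are orthonormal. By the claim, $\E\langle e_t,z\rangle^2\le1/(n-2T)$ for every hidden vector $z$. Also, $\E\langle z,z'\rangle^2\le1/n$ for two distinct hidden vectors. Let $\alpha$ be the largest modulus of all these inner products. Then
\begin{equation}\label{alpha}
    \E\alpha^2\le\frac{2(N+T+1)^2}{n-2T}.
\end{equation}

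\emph{Step 3: the information in the answers.} Let $P$ be the orthogonal projection onto the span of $y_1,\dots,y_T,e_1,\dots,e_{T+1}$. By induction, this span contains every $x_t$. Hence
\begin{equation}\label{progress}
    \langle\theta,x_t\rangle\le R\|P\theta\|,\qquad t=1,\dots,T+1 .
\end{equation}

Consider first the case $\alpha=0$. The vectors $e_t$ are then orthogonal to $\theta$ and to all $y_j$. The spaces $F_i=\operatorname{span}\{y_t:i_t=i\}$ are mutually orthogonal, and $F_i\perp v_j$ for $j\neq i$. Thus $\|P\theta\|^2=\frac1N\sum_i\|\Pi_{F_i}v_i\|^2$. For $y=\sum_{t:i_t=i}a_ty_t$, we have
\[
    \langle y,v_i\rangle^2=\frac{M^2}4\Bigl(\sum a_t\Bigr)^2,\qquad\|y\|^2=\langle y,v_i\rangle^2+\sum a_t^2\rho_t^2 .
\]
By the Cauchy--Schwarz inequality, $\|\Pi_{F_i}v_i\|^2\le\sigma_i/(1+\sigma_i)$, where $\sigma_i=\sum_{t:i_t=i}M^2/(4\rho_t^2)$. The ratio is read as $1$ if $\sigma_i=\infty$. Since $\sigma\mapsto\sigma/(1+\sigma)$ is subadditive,
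\begin{equation}\label{Xi}
    \|P\theta\|^2\le\Xi:=\frac1N\sum_{t=1}^T\frac{M^2}{M^2+\rho_t^2}.
\end{equation}

Now let $\alpha$ be small. Delete from the spanning list the zero vectors $e_t$, and the repeated copies of vectors $y_t$ with $\rho_t=0$. This does not change $P$. For $\alpha=0$, the remaining vectors are linearly independent, because each $y_t$ with $\rho_t>0$ contains its own $u_t$. The Gram matrix of these vectors and $\theta$ differs by $O(\alpha)$ from its value for $\alpha=0$. For fixed radii, there are finitely many such limiting matrices, as they are determined by $(i_t)$ and $\{t:e_t=0\}$. Near each of them, $\|P\theta\|^2$ is a continuous function of the Gram matrix. Hence \eqref{Xi} holds up to an error that tends to $0$ with $\alpha$, uniformly over $n$ and over the method.

\emph{Step 4: conclusion.} We have $\E\Xi=TM^2/(NH)\le1/40$, so $\PP(\Xi>1/5)\le1/8$. For fixed radii with $\Xi\le1/5$, Step 3 and \eqref{alpha} show that the conditional probability of $\|P\theta\|^2\ge1/4$ tends to $0$ as $n\to\infty$, uniformly over the method. By dominated convergence, $\PP(\|P\theta\|\ge1/2)\le1/4$ for all large $n$. Together with \eqref{progress}, this proves \eqref{aim}.

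Consequently, for some choice of $v_1,\dots,v_N$, the original method returns an $\eps$-solution within $T$ calls with probability at most $1/4$. On this function, it makes at least $T+1$ calls with probability at least $1/2$. So its expected number of calls is at least $(T+1)/2$.
\end{proof}

For constant $\delta$, Theorems \ref{theo_spherical} and \ref{theo_lower} match up to an absolute factor. Thus, in high dimension, Algorithm \ref{alg_adaptive} with one choice of parameters is optimal simultaneously for all laws $\nu$.

\subsection{Necessity of Effective Dimension Greater Than Two.}

The last result shows that the bound of Remark \ref{rem_no_values} cannot be extended to $r=2$.

\begin{theorem}\label{theo_two}
Let $n\ge2$, $\sigma>0$ and $\xi\sim N(0,\sigma^2\operatorname{diag}(1,1,0,\dots,0))$. This noise satisfies \eqref{eff_dim} with $r=2$ and \eqref{def_H} with $H=4\sigma^2/\ln(1+\sigma^2/M^2)$. Let $\eps\le MR/4$. Suppose that a method sees only stochastic subgradients and has expected error at most $\eps$ for every linear $M$-Lipschitz $f$. Then for some such $f$, its expected number of calls is at least
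\[
    \frac{HR^2}{256\,\eps^2}\,\ln\Bigl(1+\frac{\sigma^2}{M^2}\Bigr).
\]
\end{theorem}

\begin{proof}
The value $r=2$ comes from Remark \ref{rem_examples}. The variable $\|\xi\|^2$ is exponential with mean $2\sigma^2$, so its density on $[0,\sigma^2]$ is at least $1/(4\sigma^2)$. Integrating $(M^2+s)^{-1}$ over this interval gives \eqref{def_H}.

Consider $f_\pm(x)=\pm(4\eps/R)x^{(1)}$, where $x^{(1)}$ is the first coordinate. If the first coordinate of the output has the wrong sign or is zero, the error is at least $4\eps$. So this sign distinguishes $f_+$ from $f_-$ with both error probabilities at most $1/4$. The Kullback--Leibler divergence between the two laws of one answer is $32\eps^2/(R\sigma)^2$. Let $T$ be the number of calls, and assume that its mean $\E_+T$ under $f_+$ is finite. Wald's identity and the data processing inequality give
\[
    \frac{32\eps^2}{R^2\sigma^2}\,\E_+T\ge\frac34\ln3+\frac14\ln\frac13>\frac12 .
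\]
Thus $\E_+T\ge\sigma^2R^2/(64\eps^2)$, which is the stated bound.
\end{proof}

\section{Conclusions}

In this paper, we showed that the harmonic mean in the stopping rule of adaptive switching mirror descent is the oracle complexity of the high-dimensional stochastic problem with spherical noise, for every law of the noise magnitude. The adaptive rule is valid for all spherical noise exactly in dimensions $n\ge4$. Its modification attains the same complexity for all symmetric noise of effective dimension greater than two. Our analysis is limited to the Euclidean prox-function, and we have not optimized the constant $C_r$. It remains open to find the corresponding thresholds for other norms, and to remove the knowledge of $M$ from Algorithm \ref{alg_modified}.

\end{document}
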